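# The Asymptotic Budget of Paired Cells When Populations Share a Gaussian Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

Cells measured for both RNA and protein are scarce, whereas cells measured for one of them are available from many populations. Here we determine how many paired cells such populations replace. We assume Gaussian cells, one linear channel from RNA to protein, and populations drawn from a known normal–inverse-Wishart distribution. The number $q$ of proteins is fixed. The numbers of populations, of unpaired cells per population and of paired cells grow in proportion to the number $p$ of genes. We derive the exact limiting minimax error and attain it in polynomial time by iterating block shrinkage. When the canonical correlations are equal, the number of paired cells needed falls linearly with the number of populations until it reaches zero. A second theorem holds in every dimension. The exact means and covariances of $K\ge3$ generic populations identify a channel of rank $q$ if $(K-1)(q+3)>2p$, and do not if $(K-1)(q+3)<2p$. For 206 genes and 122 proteins, five generic populations suffice, against 207 for averages alone.

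## Introduction

A laboratory that wants to know how RNA and protein vary together must decide how many cells to measure in both modalities. A recent study¹ showed that unpaired cells lower this budget by supplying axes along which a paired estimate can be shrunk. Its law for the saving compares two oracle shrinkage rules, so it does not say how far the budget can fall. The study also assumed that populations share a linear relation between the modalities, called a channel. It showed that their averages determine the channel only in the directions in which those averages differ.

Averages alone require $p+1$ populations for $p$ genes¹˒², unless the channel is sparse³. Covariances offer more equations, as in identification through heteroskedasticity⁴. An estimator that matches variances has been analysed, but under a condition that already makes the averages sufficient². Ref. 1 names shared covariance as a possible source of identification, referring to a supplement that was not available to us. Its main text gives neither a count of populations nor an error for this route.

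Exact high-dimensional errors are known for paired linear and generalized linear regression⁵˒⁶. For bilinear measurements with independent Gaussian coefficients, they have been predicted by the replica method⁷, and message passing on Gaussian tensors has been analysed rigorously⁸˒⁹. These results do not cover unpaired populations. A protein covariance is quadratic in the channel, and its coefficients form an RNA covariance that is itself estimated from cells.

Here we find the smallest asymptotic error that any estimator can achieve from paired, RNA-only and protein-only cells together, in the standard hierarchical Gaussian model. We then derive the budget of paired cells. Finally, we count the generic populations that identify a channel without any paired cells.

## Results

### Two equations give the best possible recovery

In population $s$, RNA $x\in\mathbb R^p$ and protein $y\in\mathbb R^q$ follow the channel of ref. 1,

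$$x\sim N(\mu_s,\Sigma_s),\qquad y\mid x\sim N(Wx+\beta,\Psi).\tag{1}$$

The channel $(W,\beta,\Psi)$ is unknown. An atlas supplies the average RNA mean and covariance, which we standardize to $0$ and $I$. Populations vary around them independently:

$$\Sigma_s\sim\text{inverse-Wishart}(h_2I,\;h_2+p+1),\qquad \mu_s\mid\Sigma_s\sim N(0,\Sigma_s/h_1),$$

with $h_1,h_2$ known. From each of $K$ populations we observe $M$ cells with RNA only and $N$ other cells with protein only. We also observe $n$ paired cells from a reference population with $x\sim N(0,I)$.

We fix $q$ and let $p,K\to\infty$, with $K/p\to\kappa\ge0$, $n/p\to\gamma\ge0$ and $\kappa+\gamma>0$. The ratios of $M,N,h_1,h_2$ to $p$ have positive finite limits.

As in ref. 1, the RNA axes form a fixed number of known blocks. Block $b$ has orthogonal projection $P_b$, a limiting share $\pi_b>0$ of the axes and a share $w_b>0$ of the dependence. We consider the channels that, in suitable protein coordinates, satisfy

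$$WW^\top+\Psi=I,\qquad WP_bW^\top=w_b\Lambda,\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_q).\tag{2}$$

Here $1>\lambda_1\ge\dots\ge\lambda_q>0$ are the squared canonical correlations. With one block, (2) fixes only these correlations. In these coordinates $W$ is the correlation matrix between the modalities in the reference population. The *recovery* of an estimate is $1-\|\hat W-W\|_F^2/\|W\|_F^2$.

Put $\psi_j=1-\lambda_j$ and $\tau_{jb}=\lambda_jw_b/\pi_b$. The numbers of unpaired cells enter through the noise levels

$$\sigma_{j0}^2=\lim\frac{h_1}{M}\Big(\lambda_j+\frac{h_1+M}{N}\Big),\qquad \sigma_{jk}^2=\lim\frac{h_2}{M}\Big(\lambda_j\lambda_k+\frac{h_2+M}{N}\Big).$$

Consider two equations for the error $e_j$ in row $j$ of $W$ and the precision $g_j$ that the data supply for it, with $f_j=\lambda_j-e_j$:

$$e_j=E_j(g_j):=\sum_b\frac{\pi_b\tau_{jb}}{1+g_j\tau_{jb}},\tag{3}$$

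$$g_j=G_j(e):=\frac{\gamma}{e_j+\psi_j}+\frac{\kappa}{e_j+\sigma_{j0}^2}+\kappa\sum_{k=1}^q\frac{(1+\mathbb 1_{j=k})f_k}{\lambda_j\lambda_k-f_jf_k+\sigma_{jk}^2}.\tag{4}$$

The three terms of (4) come from paired cells, population averages and population covariances.

**Theorem 1.** *In this model, (3) and (4) have exactly one solution with $g\ge0$. Let $\alpha^*=1-\sum_je_j/\sum_j\lambda_j$.*

1. *For every sequence of estimators, the worst expected recovery over the channels (2) is at most $\alpha^*+o(1)$. This holds even if $\beta$, $\Psi$ and the shares are known.*
2. *For every $\varepsilon>0$, a fixed number of iterations of the estimator in Methods reaches recovery $\alpha^*-\varepsilon$ with probability tending to one, along every sequence of channels satisfying (2). The estimator runs in polynomial time and is given neither the $\lambda_j$ nor the $w_b$.*

The covariance term vanishes when nothing has been recovered ($f=0$). Paired cells or averages must supply a first estimate, which the covariances then amplify. Because the solution is unique, the amplification never stalls short of the optimum.

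### Each population replaces a fixed number of paired cells

Suppose that all $\lambda_j$ equal $\lambda$, and write $\sigma_1^2=\sigma_{j0}^2$ and $\sigma_2^2=\sigma_{jk}^2$. For a target recovery $\alpha\in(0,1)$, define $g_\alpha$ and $\rho_\alpha$ by

$$\sum_b\frac{w_b}{1+g_\alpha\lambda w_b/\pi_b}=1-\alpha,\qquad \rho_\alpha=\frac1{\lambda(1-\alpha)+\sigma_1^2}+\frac{(q+1)\lambda\alpha}{\lambda^2(1-\alpha^2)+\sigma_2^2}.$$

**Corollary.** *With equal canonical correlations, $\alpha^*\ge\alpha$ if and only if*

$$\gamma\ \ge\ (1-\lambda\alpha)\,(g_\alpha-\kappa\rho_\alpha).$$

Each population thus replaces $(1-\lambda\alpha)\rho_\alpha$ paired cells, and none are needed beyond $K_\alpha=pg_\alpha/\rho_\alpha$ populations, to leading order. For example, take $q=100$, $\lambda=\alpha=\tfrac12$ and $M=N=4h_1=4h_2$. One population then replaces about 35 paired cells, of which its averages account for 1.1.

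Relative to one block and no populations, the saving for $K<K_\alpha$ is the product

$$\frac{\alpha}{\lambda(1-\alpha)g_\alpha}\times\frac1{1-K/K_\alpha}.$$

The first factor is the oracle saving of ref. 1, which tends to $1+\chi^2(w\|\pi)$ at low accuracy. In this model it is therefore also a ratio of minimax budgets. The second factor is the gain from sharing a channel.

### A few generic populations identify the channel without pairs

Letting the noise levels vanish and then $\alpha\to1$ gives $K_\alpha/p\to2/(q+3)$. This count has an exact form in every dimension, with no distribution assumed for the populations.

**Theorem 2.** *Fix a channel (1) with $W$ of rank $r\ge1$ and $\Psi\succ0$, and let $K\ge3$. Consider the channels of rank at most $r$ that give the same protein means and covariances in all populations. For RNA moments $(\mu_s,\Sigma_s)_{s\le K}$ outside a proper algebraic subset:*

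1. *if $(K-1)(r+3)>2p$, the true channel is the only one;*
2. *if $(K-1)(r+3)=2p$, there are finitely many;*
3. *if $(K-1)(r+3)<2p$, there are infinitely many.*

When $r=\min(p,q)$, the restriction on rank is vacuous. The blood analysis of ref. 1 used 206 genes and 122 proteins. At these dimensions, five generic populations identify a full-rank channel, and four do not.

## Discussion

The average of a population gives $q$ equations for the channel, whereas its covariance gives $q(q+1)/2$. Theorem 2 shows that this count decides generic identification. Theorem 1 shows what the equations are worth when both of their sides are estimated from cells. A larger protein panel adds unknowns, but it adds equations faster. At fixed $\lambda$ and noise levels, it lowers the number of populations needed.

## Limitations

**Scope.** Both theorems require an exactly shared channel, including its intercept and residual covariance. Ref. 1 found that averages did not transfer between sites, so this assumption can fail. We have not tested the estimator on data.

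**The budget.** Theorem 1 is asymptotic with $q$ fixed, and it measures error in whitened coordinates. Its populations differ in uniformly random directions around a known atlas. A positive $\kappa$ corresponds to of order $p^2$ unpaired cells, which replace of order $p$ paired ones.

**Identification.** Theorem 2 concerns exact moments. It gives no efficient algorithm or error bound when $q$ is comparable to $p$.

## Conclusions

In the hierarchical Gaussian model, two equations determine the asymptotic budget of paired cells, and an efficient estimator attains it. With enough populations sharing a channel, that budget is zero.

## Methods

### Coordinates and records

We set aside $\lceil\sqrt K\rceil$ populations. Their average protein covariance estimates $WW^\top+\Psi$. The covariance of their protein averages, times $h_1$, estimates $WW^\top+(h_1/N)(WW^\top+\Psi)$. Both are consistent by Chebyshev's inequality.

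We choose protein coordinates in which the resulting estimates of $WW^\top+\Psi$ and $WW^\top$ are $I$ and a decreasing diagonal matrix, whose entries replace the $\lambda_j$. Conditionally on these populations, (2) then holds up to $o(1)$, which is all that the proofs use. The change of coordinates alters the loss by a factor $1+o(1)$.

For each remaining population, with RNA average $\bar x$, put

$$\hat\mu=\frac{M\bar x}{h_1+M},\qquad\hat\Sigma=\frac{h_2I+\sum(x-\bar x)(x-\bar x)^\top+\frac{h_1M}{h_1+M}\bar x\bar x^\top}{h_2+M},\qquad\eta_l^2=\frac{pM}{h_l(h_l+M)}.$$

Each population and each paired cell yields a *record* $(A_i,B_i)$ of symmetric matrices of sizes $p+1$ and $q+1$, indexed from 0. We call $A_i$ the *design*.

| Class $c$ | Column 0 of $A_i$ | Rest of $A_i$ | Column 0 of $B_i$ | Rest of $B_i$ |
|---|---|---|---|---|
| population | $\hat\mu/\eta_1$ | $(\hat\Sigma-p^{-1}\operatorname{tr}\hat\Sigma\,I)/\eta_2$ | protein average$/\eta_1$ | protein sample covariance$/\eta_2$ |
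| paired cell | $x/\sqrt p$ | unobserved | $y/\sqrt p$ | unobserved |

The $(0,0)$ entries are also unobserved. We centre the $B_i$ within each class. For populations, put $\kappa_c=\kappa$ and $\sigma^2_{c,jk}=\sigma^2_{jk}$. For paired cells, put $\kappa_c=\gamma$ and $\sigma^2_{c,j0}=\psi_j$. A class with $\kappa_c=0$ is omitted.

We extend $W$ to $1\oplus W$, with rows $W_0,\dots,W_q$, and set $\lambda_0=f_0=1$ and $e_0=g_0=0$. The $P_b$ vanish on coordinate 0.

### Estimator

The estimator is a form of approximate message passing⁷˒¹⁰. The estimate $V^t$ always has row 0 equal to $W_0$, and its other rows start at zero. Start also with $e_j^0=\lambda_j$ for $j\ge1$, $V^{-1}=0$ and $U_i^{-1}=0$.

At step $t$, put $g^t=G(e^t)$, $\Delta=\operatorname{diag}(e^t)$ and $C=V^t(V^{t-1})^\top$. Let $\omega_{c,jk}=(\lambda_j\lambda_k-f^t_jf^t_k+\sigma^2_{c,jk})^{-1}$ on observed entries and $\omega_{c,jk}=0$ elsewhere. With $\circ$ the entrywise product, compute

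$$U_i^t=\omega_c\circ\big(B_i-V^tA_iV^{t\top}+CU_i^{t-1}\Delta+\Delta U_i^{t-1}C^\top\big),\tag{5}$$

$$H^t=\sum_iU_i^tV^tA_i+\operatorname{diag}(g^t)V^t-\Big(\sum_iU_i^t\Delta U_i^{t-1}\Big)V^{t-1}.\tag{6}$$

Then shrink each block of each row $j\ge1$ by its James–Stein factor:

$$D_{jb}=\frac1{g_j^t}\Big(1-\frac{\pi_bg_j^t}{\|P_bH_j^t\|^2}\Big)_+,\qquad V_j^{t+1}=\sum_bD_{jb}P_bH_j^t,\qquad e_j^{t+1}=\sum_b\pi_bD_{jb}.\tag{7}$$

With paired cells only, the first step is the block shrinkage of ref. 1 in whitened coordinates.

Unobserved entries never affect the output. For the analysis, we fill those of $A_i$ with independent $N(0,(1+\mathbb 1_{j=k})/p)$ variables. A design whose entries are all of this form is called *Gaussian*.

## Supplementary Notes

We write $\approx$ for equality up to $o_P(1)$, in Euclidean norm for vectors.

### Note 1. The equations have one solution

The argument is that of Yates¹¹. The map $T=G\circ E$ on $[0,\infty)^q$ is continuous, positive, bounded and nondecreasing. We claim that $T(tg)<tT(g)$ in every coordinate for $t>1$.

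As functions of $g_k$, both $g_ke_k$ and $g_k/f_k$ are nondecreasing by (3). So is $g_ke_k/f_k$. Indeed, its reciprocal is the mean of the $\tau_{kb}$ under weights proportional to $\pi_b\tau_{kb}/(1+g_k\tau_{kb})$, and these weights shift towards smaller $\tau_{kb}$ as $g_k$ grows. Now

$$\frac{\lambda_j\lambda_k-f_jf_k+\sigma_{jk}^2}{f_k}=e_j+\lambda_j\frac{e_k}{f_k}+\frac{\sigma_{jk}^2}{f_k}.$$

Replacing $g$ by $tg$ therefore multiplies each covariance term of (4) by at most $t$. The first two terms, at least one of which is positive, are multiplied by less than $t$. This proves the claim.

The iterates of $T$ from 0 increase to a fixed point. If $g,g'$ are fixed points and $t=\max_jg_j/g_j'>1$, then $g=T(g)\le T(tg')<tg'$, a contradiction. The fixed point is thus unique, and by compactness it is continuous in $(\kappa,\gamma)$.

With equal $\lambda_j$, its coordinates are equal, and $T(g)/g$ decreases strictly along the diagonal. Hence $\alpha^*\ge\alpha$ exactly when $T(g_\alpha)\ge g_\alpha$, which is the Corollary. ∎

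### Note 2. Cells give noisy quadratic measurements

**Lemma S1.** *After altering the designs on an event of vanishing probability, the following hold uniformly over unit vectors $a,v,a',v'$ and matrices $J$ with $\|J\|\le1$:*

- **(R1)** $P(|a^\top A_iv|>z)\le2e^{-c_0pz^2}$ *for a constant $c_0>0$;*
- **(R2)** $p\,\mathbb E[(a^\top A_iv)(a'^\top A_iv')]=\langle a,a'\rangle\langle v,v'\rangle+\langle a,v'\rangle\langle a',v\rangle+o(1)$;
- **(R3)** $a^\top A_iJA_iv\approx\langle a,v\rangle\operatorname{tr}J/p$.

*Moreover, on observed entries, $\sum_i\|B_i-WA_iW^\top-Z_i\|_F^2\approx0$. Here the symmetric $Z_i$ are independent of the designs and have independent $N(0,(1+\mathbb 1_{j=k})\sigma^2_{c,jk}/p)$ entries.*

*Proof.* Paired cells have Gaussian designs and Gaussian noise, for which the claims are immediate. Consider a population.

*The design.* Write $d$ for its column 0 and $A'$ for its traceless part. The law of $(d,A')$ is orthogonally invariant. Given $\Sigma_s$, the matrix $(h_2+M)\hat\Sigma-h_2I$ is Wishart with $M$ degrees of freedom and scale $\Sigma_s$. The Marchenko–Pastur law and the Wishart moment formulas¹² give $p^{-1}\operatorname{tr}\Sigma_s\approx1$, $p^{-1}\operatorname{tr}\Sigma_s^2\approx1+p/h_2$ and $\mathbb E(\operatorname{tr}\hat\Sigma-p)^2=O(1)$. Since $\{M/(h_l+M)\}^2(p/h_l+p/M)=\eta_l^2$, both $\|d\|^2$ and $p^{-1}\operatorname{tr}A'^2$ tend to 1 in $L^1$.

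By the usual bounds on extreme singular values of Gaussian matrices, $\|d\|$ and $\|A'\|$ exceed a large constant with exponentially small probability. On that event we set both to zero.

Concentration on the sphere and polarization give (R1). By invariance, $d$ is isotropic and uncorrelated with $A'$, and $A'$ is isotropic on the traceless symmetric matrices. This gives (R2).

For (R3), let $\tilde a,\tilde v$ be $a,v$ without coordinate 0. Then $A_ia\approx a_0d+A'\tilde a$, and likewise for $v$. These two vectors are asymptotically orthogonal to $\tilde a$ and $\tilde v$. Their joint law is invariant under the rotations fixing $\tilde a$ and $\tilde v$, so concentration gives $a^\top A_iJA_iv\approx\langle A_ia,A_iv\rangle\operatorname{tr}J/p$. Invariance also gives $\tilde a^\top A'^2\tilde v\approx\langle\tilde a,\tilde v\rangle$ and $\langle A'd,\tilde a\rangle\approx\langle A'd,\tilde v\rangle\approx0$. Thus $\langle A_ia,A_iv\rangle\approx\langle a,v\rangle$.

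*The noise.* In this paragraph $W$ is the original $q\times p$ matrix. Put $\hat\Lambda=W\hat\Sigma W^\top$. By conjugacy, given the RNA cells, $W\Sigma_sW^\top$ is inverse-Wishart$((h_2+M)\hat\Lambda,\,h_2+M+q+1)$. Given $\Sigma_s$ as well, $W\mu_s\sim N(W\hat\mu,W\Sigma_sW^\top/(h_1+M))$. Let $\bar y$ and $S$ be the protein average and sample covariance, let $\Gamma=\Psi+W\Sigma_sW^\top$, and define

$$\theta=\sqrt p\,\big(\hat\Lambda^{-1/2}W(\mu_s-\hat\mu),\ \hat\Lambda^{-1/2}W\Sigma_sW^\top\hat\Lambda^{-1/2}-I\big),$$

$$\epsilon=\sqrt p\,\big(\Gamma^{-1/2}(\bar y-\beta-W\mu_s),\ \Gamma^{-1/2}S\Gamma^{-1/2}-I\big).$$

These arrays are independent of each other and of the RNA cells, and their laws do not depend on $W$. They converge with all moments to Gaussian arrays with independent entries. The limiting variances in $\theta$ are those of $p/(h_1+M)$ and $(1+\mathbb 1_{j=k})p/(h_2+M)$. In $\epsilon$ they are those of $p/N$ and $(1+\mathbb 1_{j=k})p/N$. The arrays can therefore be coupled to their limits with vanishing $L^2$ error.

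Also $\hat\Lambda\to\Lambda$ and $\Gamma\to I$ in every $L^k$, and removing the trace of $\hat\Sigma$ changes a record by $O(1/p)$ in $L^2$. Dividing by $\eta_l$ gives the stated noise variances, with expected squared error $o(1/p)$ per record, when $B_i$ is centred at its expectation. Centring at the class average instead adds total squared error $O_P(1/p)$. ∎

### Note 3. The iteration with Gaussian designs

We first study the *ideal iteration*. It has $B_i=WA_iW^\top+Z_i$ exactly, and it uses the deterministic values $g^t=G(e^t)$, $D_{jb}=\tau_{jb}/(1+g^t_j\tau_{jb})$ and $e^{t+1}=E(g^t)$. The next lemma is a form of Bolthausen's conditioning argument¹³˒¹⁴.

Write $A_c(u,a,v)=\sum_{i\in c}u_i\,a^\top A_iv$. Let $\mathcal V$ be a subspace of $\mathbb R^{p+1}$, and let $\mathcal U_c$ be a space of vectors indexed by the records of class $c$. These spaces start at zero and grow a bounded number of times, each time by one unit vector orthogonal to the current space. Each new vector may depend on the noise and on the values $A_c(\cdot,\mathcal V,\mathcal V)$ and $A_c(\mathcal U_c,\mathcal V,\cdot)$ revealed so far.

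**Lemma S2.** *For Gaussian designs there are bilinear maps $\zeta_c$ on $\mathcal V\times\mathcal V$ and $\xi_c$ on $\mathcal U_c\times\mathcal V$, extended consistently as the spaces grow, such that, uniformly over bounded arguments,*

$$\langle\zeta_c(a,v),\zeta_c(a',v')\rangle\approx\kappa_c\big(\langle a,a'\rangle\langle v,v'\rangle+\langle a,v'\rangle\langle a',v\rangle\big),$$

$$\langle\xi_c(u,a),P_b\xi_{c'}(u',a')\rangle\approx\mathbb 1_{c=c'}\pi_b\langle u,u'\rangle\langle a,a'\rangle.$$

*Their values are asymptotically orthogonal to any bounded vector that depends only on the noise. Extend both maps by zero on orthogonal complements. If $a\in\mathcal V$, and either $v\in\mathcal V$ or $u\in\mathcal U_c$, then*

$$A_c(u,a,v)\approx\langle\zeta_c(a,v),u\rangle+\langle\xi_c(u,a),v\rangle+\langle\xi_c(u,v),a\rangle.\tag{8}$$

*Proof.* For basis vectors, let $\zeta_c(a,v)$ be the projection of $A_c(\cdot,a,v)$ onto $\mathcal U_c^\perp$. Let $\xi_c(u,a)$ be the projection of $A_c(u,a,\cdot)$ onto $\mathcal V^\perp$. In both cases, take the spaces as they are just after the later argument is added.

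The linear functionals of the designs that define these vectors are orthogonal to one another and to all those revealed earlier. Given the past, the new vectors are thus independent isotropic Gaussians on subspaces of bounded codimension. Their coordinate variance is $1/p$, or $2/p$ for $\zeta_c(a,a)$. The inner products and the orthogonality follow from the law of large numbers.

If $u\perp\mathcal U_c$ or $v\perp\mathcal V$, (8) is exact by definition. It remains to check triples of basis vectors.

- If $u$ was added last, the first term equals the left side and the others vanish.
- If $v\ne a$ was added last, the same holds for the second term. The case of $a$ is symmetric.
- If $a=v$ was added last, all three terms vanish and the left side is a fresh $N(0,2/p)$ variable. ∎

**Lemma S3.** *In the ideal iteration with Gaussian designs, for each fixed $t$ and $j,k\ge1$, with $g=g^t$,*

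$$\|P_bH_j^t\|^2\approx\pi_bg_j(1+g_j\tau_{jb}),$$

$$\langle P_bV_j^{t+1},V_k^{t+1}\rangle\approx\langle P_bV_j^{t+1},W_k\rangle\approx\mathbb 1_{j=k}\frac{\pi_bg_j\tau_{jb}^2}{1+g_j\tau_{jb}}.\tag{9}$$

*Proof.* Write $u^t_{c,jk}=(U^t_{i,jk})_{i\in c}$ and $z_{c,jk}=(Z_{i,jk})_{i\in c}$. First add the rows of $W$ to $\mathcal V$, so that $(B_{i,jk})_{i\in c}=\zeta_c(W_j,W_k)+z_{c,jk}$. At step $t$, add the rows of $V^t$ to $\mathcal V$ and then the $u^t_{c,jk}$ to $\mathcal U_c$. We prove (9) by induction, together with

$$H_j^t\approx g_j^tW_j+X_j^t,\qquad X_j^t=\sum_c\sum_{k=0}^q\xi_c(u^t_{c,jk},V^t_k).\tag{10}$$

The statements at step $t-1$ imply, for $0\le j,k\le q$,

$$\langle V^t_j,V^t_k\rangle\approx\langle V^t_j,W_k\rangle\approx\mathbb 1_{j=k}f^t_j,\qquad\langle\xi_c(u,a),V_k^t\rangle\approx e_k^t\sum_l\langle u,u^{t-1}_{c,kl}\rangle\langle a,V_l^{t-1}\rangle.\tag{11}$$

Both relations also hold at $t=0$.

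Apply (8) to $A_c(\cdot,V^t_j,V^t_k)$. By (11), its two $\xi$ terms are cancelled by the last two terms of (5). Hence

$$u^t_{c,jk}\approx\omega_{c,jk}\{\zeta_c(W_j,W_k)-\zeta_c(V^t_j,V^t_k)+z_{c,jk}\}.$$

These vectors are asymptotically orthogonal for different unordered pairs $\{j,k\}$. Their squared norms tend to $\kappa_c(1+\mathbb 1_{j=k})\omega_{c,jk}$.

Next apply (8) to $A_c(u^t_{c,jk},V_k^t,\cdot)$. Its three terms are asymptotically

$$\kappa_c(1+\mathbb 1_{j=k})\omega_{c,jk}f^t_k\,(W_j-V_j^t),\qquad\xi_c(u^t_{c,jk},V_k^t),\qquad e_k^t\sum_l\langle u^t_{c,jk},u^{t-1}_{c,kl}\rangle V_l^{t-1}.$$

Sum over $c$ and $k$. The first terms give $g_j^t(W_j-V_j^t)$ by (4), and the third are cancelled in (6). This proves (10).

Lemma S2 now gives $\langle X_j^t,P_bX_k^t\rangle\approx\mathbb 1_{j=k}\pi_bg_j^t$ and $\langle X_j^t,P_bW_k\rangle\approx0$. Together with $\langle W_j,P_bW_k\rangle\approx\mathbb 1_{j=k}\pi_b\tau_{jb}$, these yield the lemma. ∎

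### Note 4. Sample covariances behave like Gaussian designs

We combine Lindeberg's replacement with an expansion in trees. Such expansions were used for matrices with independent entries in ref. 15. Here only the records are independent.

**Lemma S4.** *Lemma S3 holds for independent designs satisfying (R1)–(R3).*

*Proof.* Put $\tilde A_i=A_i\oplus Z_i$ and append the $j$th unit vector to $W_j$, so that $B_{i,jk}=\tilde W_j^\top\tilde A_i\tilde W_k$. Define

$$Q_c(a,v,a',v')=\sum_{i\in c}(a^\top\tilde A_iv)(a'^\top\tilde A_iv').$$

By (R1) and a net on the sphere, $\|\tilde A_i\|$ and the norm of $Q_c$ as a multilinear form are bounded in every $L^k$. This remains true when any of the designs are replaced by Gaussian ones.

A *tree value* is the contraction of a finite tree with some $Q_c$ at each inner vertex, a bounded deterministic vector at each leaf and a bounded deterministic matrix on each edge. Records enter (6) only through products of two linear functions of the same record, summed over a class. By induction, each quantity in Lemma S3 is therefore a fixed polynomial in a finite list $Y$ of tree values.

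It suffices to show that replacing all designs by Gaussian ones changes $\mathbb E\phi(Y)$ by $o(1)$ for every polynomial $\phi$. We can then take for $\phi$ the squared distance of each quantity from its limit. Its Gaussian expectation vanishes by Lemma S3 and the moment bounds.

Fix a record $i$, condition on all others, and write $\tilde A=\tilde A_i$. Let $Y^0$ be the tree values with this record deleted. Each coordinate of $Y-Y^0$ is a finite sum of terms in which $\tilde A\otimes\tilde A$ replaces $Q_c$ at some $l\ge1$ vertices.

At such a vertex the contraction splits into two factors, so the term is a product of $l+1$ scalars. Join two scalars when they share a split vertex. The result is a tree in which the degree of a scalar is the number of copies of $\tilde A$ that it contains.

- A scalar of degree one has the form $a^\top\tilde Av$, which is $O(p^{-1/2})$ in every $L^k$.
- A scalar of degree two has the form $a^\top\tilde AJ\tilde Av$.
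- Every scalar is bounded in every $L^k$.

Here $a,v,J$ do not depend on record $i$, and their norms have bounded moments.

The tree of scalars has at least two leaves, so $Y-Y^0=O(1/p)$ in every $L^k$. Consequently

$$\mathbb E\phi(Y)=\mathbb E\phi(Y^0)+\mathbb E\langle\nabla\phi(Y^0),Y-Y^0\rangle+O(p^{-2}).$$

Terms with three or more leaves are $O(p^{-3/2})$. The remaining terms are paths. By (R3), the moment bounds and $\|Z_i\|\approx0$, each interior scalar of a path can be replaced by a value that does not depend on the law of $A_i$, at a cost $o(1/p)$. By (R2), the conditional expectation of the product of the two end scalars is also the same for both laws, up to $o(1/p)$.

Replacing one design thus changes $\mathbb E\phi(Y)$ by $o(1/p)$, uniformly in $i$. There are $O(p)$ records. ∎

*Proof of Theorem 1, part 2.* We compare the actual and ideal iterations by induction on $t$. Steps (5) and (6) are built from multilinear maps with norms $O_P(1)$. The $o_P(1)$ errors in the records (Lemma S1) and in the estimated constants therefore change $H^t$ by $o_P(1)$. By Lemma S4, the factors (7) then converge to $\tau_{jb}/(1+g_j^t\tau_{jb})$, which closes the induction.

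Hence (9) holds for the actual iteration, and $\|V_j^t-W_j\|^2\approx e_j^t$. By Note 1, $e^t$ converges to the solution of (3) and (4). ∎

### Note 5. No estimator does better

We use an area argument, as in refs. 16 and 17. A smaller error would make later cells less informative, and their total information would then be too small to explain the accuracy eventually reached.

**A potential.** Put $F_j(g)=\sum_b\pi_b\log(1+g\tau_{jb})$, so that $F_j'=E_j$. Define

$$L_P(e)=\sum_{j=1}^q\log\Big(1+\frac{e_j}{\psi_j}\Big),\qquad L_U(e)=\sum_{j=1}^q\sum_{k=0}^j\log\Big(1+\frac{\lambda_j\lambda_k-f_jf_k}{\sigma_{jk}^2}\Big),$$

$$\Phi(\kappa,\gamma)=\min_{0<e_j\le\lambda_j}\Big[\sum_j\max_{g\ge0}\{F_j(g)-ge_j\}+\gamma L_P(e)+\kappa L_U(e)\Big].$$

The bracket diverges as any $e_j\to0$. Its derivative in $e_j$ is $G_j(e)-E_j^{-1}(e_j)$, which is positive at $e_j=\lambda_j$. The minimizer is therefore the solution $e(\kappa,\gamma)$ of (3) and (4). As a minimum of affine functions, $\Phi$ is concave, with supergradient $(L_U,L_P)$ evaluated at the minimizer. Since $\Phi\to0$ at the origin,

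$$\Phi(\kappa,\bar\gamma)=\int_0^\kappa L_U(e(\kappa',0))\,d\kappa'+\int_0^{\bar\gamma}L_P(e(\kappa,\gamma'))\,d\gamma'.\tag{12}$$

**The prior.** Take $\beta=0$ and $\Psi=I-\Lambda$. On block $b$, let $W$ equal $(w_b\Lambda)^{1/2}O_b$, where the $O_b$ are independent and uniform among matrices with orthonormal rows. Every such channel satisfies (2).

Let $\mathcal D(K,n)$ denote the data, and let $m_j(K,n)$ be the Bayes squared error of $W_j$. Run the estimator with known constants, let $t$ grow slowly with $p$, and project each row onto the unit ball. For any limits $(\kappa',\gamma')\ne(0,0)$, this gives a bounded estimate $V$ satisfying (9) at the fixed point. In particular,

$$\limsup m_j\le e_j(\kappa',\gamma').\tag{13}$$

**One more paired cell.** Subtract $\mathbb E[W\mid\mathcal D]x$ from $y$. The Gaussian maximum-entropy bound shows that the cell adds at most $\frac12L_P(m)$ to the mutual information $I(W;\mathcal D)$.

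**One more population.** Suppose that $\lfloor\kappa'p\rfloor$ populations and no paired cells have been seen, and let $V$ be the estimate based on them. The new RNA cells $\mathcal X$ are independent of $W$ and the past, and $(\bar y,S)$ is sufficient for the new protein cells.

Let $R$ collect the observed entries of $\sqrt p\,(B_i-VA_iV^\top)$ on and below the diagonal, with $B_i$ centred at its expectation. Writing $\mathsf h$ for differential entropy, the added information is at most

$$\mathsf h(R)-\mathsf h(R\mid W,\mathcal X,\text{past}).$$

The second moments in Note 2 do not need the truncation. They give

$$\mathbb ER_{jk}^2\to(1+\mathbb 1_{j=k})(\lambda_j\lambda_k-f_jf_k+\sigma_{jk}^2),$$

with $f$ taken at $(\kappa',0)$. Thus $\limsup\mathsf h(R)$ is at most the entropy of independent Gaussians with these variances.

For the conditional entropy, shift $R$ to

$$R^\circ=\sqrt p\,\big((\bar y-W\hat\mu)/\eta_1,\ (S-\Psi-\hat\Lambda)/\eta_2\big).$$

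Because $\theta$ is independent of $(W,\mathcal X)$,

$$\mathsf h(R^\circ\mid W,\mathcal X)\ge\mathsf h(R^\circ\mid\theta,W,\mathcal X)+I(\theta;R^\circ).$$

The first term is the entropy of a Gaussian vector and an independent Wishart matrix, both with scale $\Gamma$. Since $\Gamma\succeq\Psi$ and $\Gamma\to I$ in $L^1$, we have $\mathbb E\log\det\Gamma\to0$. Stirling's formula in the Wishart entropy then shows that this term converges to the entropy of the limiting Gaussian sampling noise.

The pair $(\theta,R^\circ)$ has a jointly Gaussian limit, and mutual information is lower semicontinuous under weak convergence. The lower limit of the sum is therefore at least the entropy of independent Gaussians with variances $(1+\mathbb 1_{j=k})\sigma_{jk}^2$.

The population thus adds at most $\frac12L_U(e(\kappa',0))+o(1)$. Using $V=0$ bounds all the increments by one constant.

**Adding up.** Reveal the $K$ populations and then $\lfloor\bar\gamma p\rfloor$ paired cells. The chain rule and Fatou's lemma give

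$$\frac2pI(W;\mathcal D)\le\int_0^\kappa L_U(e(\kappa',0))\,d\kappa'+\int_0^{\bar\gamma}L_P\big(m(K,\lfloor\gamma'p\rfloor)\big)\,d\gamma'+o(1).\tag{14}$$

For a lower bound, let $(\bar e,\bar g)$ be the fixed point at $(\kappa,\bar\gamma)$. By (9), the cosine between $P_bV_j$ and $P_bW_j$ tends to $c_{jb}>0$, where $1-c_{jb}^2=(1+\bar g_j\tau_{jb})^{-1}$.

If $V$ and $W$ were independent, all these cosines would exceed $c_{jb}-\varepsilon$ with probability at most

$$\prod_{j,b}\{1-(c_{jb}-\varepsilon)^2\}^{(\operatorname{rank}P_b-q)/2}.$$

This follows by exposing the rows of each $O_b$ in turn and bounding a spherical cap. The data-processing inequality for this event, followed by $\varepsilon\to0$, gives

$$\frac2pI(W;\mathcal D)\ge\sum_jF_j(\bar g_j)-o(1).\tag{15}$$

Combining (12), (14) and (15),

$$\limsup_p\int_0^{\bar\gamma}\Big[L_P(e(\kappa,\gamma'))-L_P\big(m(K,\lfloor\gamma'p\rfloor)\big)\Big]d\gamma'\le\bar\gamma L_P(\bar e)-\sum_j\bar g_j\bar e_j+\kappa L_U(\bar e).\tag{16}$$

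By (3) and (4), $\bar g_j\ge\bar\gamma/(\psi_j+\bar e_j)\ge\bar\gamma$ and $\bar e_j\le1/\bar\gamma$. The right side of (16) is therefore at most $\sum_j\bar\gamma\bar e_j^2/\psi_j^2+\kappa L_U(\bar e)$, which tends to zero as $\bar\gamma\to\infty$.

The integrand is bounded, and by (13) its lower limit is nonnegative. Suppose that $m_j(K,n)\le e_j(\kappa,\gamma)-2\varepsilon$ for some $j$ along a subsequence. Bayes errors do not increase with $n$, and $e$ is continuous. Hence, for every $\gamma'$ in a fixed interval to the right of $\gamma$, eventually $m_j(K,\lfloor\gamma'p\rfloor)\le e_j(\kappa,\gamma')-\varepsilon$. The left side of (16) then exceeds a positive constant that does not depend on $\bar\gamma$, a contradiction.

Therefore $m_j(K,n)\to e_j(\kappa,\gamma)$. The worst-case error is at least the Bayes error, which proves part 1 of Theorem 1. ∎

### Note 6. Proof of Theorem 2

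We count dimensions in an incidence variety, as is done for linear spaces on intersections of hypersurfaces¹⁸. Notation in this note is local.

Put $m=K-1\ge2$, $d_s=\mu_s-\mu_K$ and $A_s=\Sigma_s-\Sigma_K$. A competing matrix $V$ must satisfy

$$Vd_s=Wd_s,\qquad VA_sV^\top=WA_sW^\top\qquad(s=1,\dots,m).\tag{17}$$

It then determines its own intercept and residual covariance. Generically $WA_1W^\top$ has rank $r$, so a solution of rank at most $r$ has the column space of $W$. We may therefore assume that $q=r$.

**Conditions imposed by one competitor.** Work over $\mathbb C$. For fixed $V$, the equations of one population are linear in $(d_s,A_s)$. By duality, their rank is

$$c(V)=\tfrac12r(r+3)-\dim\{a:V^\top a=W^\top a\}-\dim\{S=S^\top:V^\top SV=W^\top SW\}.$$

Let $U$ be the largest subspace of $\mathbb C^r$ with $V^\top U\subseteq W^\top U$, and let $u=\dim U$. As $W^\top$ is injective, $V^\top=W^\top T$ on $U$ for a unique endomorphism $T$ of $U$. Put $k=\operatorname{rank}(T-I)$, and let $z$ be the dimension of the centralizer of $T$.

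The first kernel is $\ker(T-I)$, of dimension $u-k$. If $S$ lies in the second, then $W^\top\operatorname{range}S\subseteq V^\top\operatorname{range}S$, and equality follows by dimension. So $\operatorname{range}S\subseteq U$, and $TST^\top=S$ as a symmetric tensor on $U$.

We claim that such $S$ form a space of dimension at most $(z+u)/2$. Let $T_i$ be the Jordan blocks of $T$, with sizes $l_i$, and put $h_{ij}=\dim\{X:T_iXT_j^\top=X\}$. This equals $\min(l_i,l_j)$ if the two eigenvalues have product 1, and zero otherwise. Twice the dimension of the symmetric solutions is at most $\sum_{i,j}h_{ij}+\sum_ih_{ii}$, and $\sum_ih_{ii}\le u$. If $N_{a,l}$ counts the blocks with eigenvalue $a$ and size at least $l$, then

$$\sum_{i,j}h_{ij}=\sum_{a\ne0,\,l}N_{a,l}N_{1/a,l}\le\sum_{a,l}N_{a,l}^2=z.$$

This proves the claim, and hence

$$c(V)\ge\tfrac12(r-u)(r+u+3)+\tfrac12(u^2-z)+k.$$

**Counting competitors.** Partition the matrices $V$ into finitely many constructible sets according to $u$ and the Jordan pattern of $T$. The pattern records the block sizes, which blocks share an eigenvalue, and which have eigenvalue 1.

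Within one set, $U$ has $u(r-u)$ parameters, and $V^\top$ on a complement of $U$ has $p(r-u)$. The map $T$ has at most $u^2-z+k$, because it has at most $k$ distinct eigenvalues other than 1. Subtracting, $m$ times the lower bound on $c(V)$ exceeds the dimension of the set by at least

$$(r-u)\Big\{\frac{m(r+3)}2-p+u\Big(\frac m2-1\Big)\Big\}+\Big(\frac m2-1\Big)(u^2-z)+(m-1)k.\tag{18}$$

If $m(r+3)>2p$, then (18) is positive unless $u=r$ and $k=0$, that is, unless $V=W$. The pairs of data and a solution $V\ne W$ then have smaller dimension than the space of data. Their projection lies in a proper algebraic subset, whose real points form a proper real algebraic subset. This proves part 1.

If $m(r+3)=2p$, then (18) is nonnegative. The pairs have at most the dimension of the data, so generic fibres are finite. This proves part 2.

**Too few populations.** Consider the real map $V\mapsto(Vd_s,VA_sV^\top)_{s\le m}$. The largest rank of its derivative, over all $V$ and all data, is attained at some full-rank $V$. After a change of RNA coordinates it is attained at $V=W$ for some data, and hence for generic data.

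For such data, the rank is constant near $W$ and at most $mr(r+3)/2$. If $m(r+3)<2p$, the constant-rank theorem gives a manifold of solutions of (17) through $W$ with positive dimension. For $V$ on it and close to $W$, the matrix $\Psi+W\Sigma_KW^\top-V\Sigma_KV^\top$ is positive definite. With the intercept $\beta+(W-V)\mu_K$, it defines a channel with the same protein means and covariances. This proves part 3. ∎

## References

1. *Estimating Cross-Modal Dependence with Fewer Paired Cells.* Manuscript.
2. Arsenteva, P., Benadjaoud, M. A. & Cardot, H. Estimating the linear relation between variables that are never jointly observed. arXiv:2403.00140 (2024).
3. Schur, F., Pfister, N., Ding, P., Mukherjee, S. & Peters, J. Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv:2601.15254 (2026).
4. Rigobon, R. Identification through heteroskedasticity. *Rev. Econ. Stat.* **85** (2003).
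5. Dicker, L. H. Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli* **22** (2016).
6. Barbier, J., Krzakala, F., Macris, N., Miolane, L. & Zdeborová, L. Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Natl Acad. Sci. USA* **116** (2019).
7. Schülke, C., Schniter, P. & Zdeborová, L. Phase diagram of matrix compressed sensing. arXiv:1606.08496 (2016).
8. Huang, B. & Sellke, M. Optimization algorithms for multi-species spherical spin glasses. *J. Stat. Phys.* **191** (2024).
9. *Rigorous state evolution for general-core asymmetric multilinear AMP.* arXiv:2612.32051 (2026).
10. Donoho, D. L., Maleki, A. & Montanari, A. Message-passing algorithms for compressed sensing. *Proc. Natl Acad. Sci. USA* **106** (2009).
11. Yates, R. D. A framework for uplink power control in cellular radio systems. *IEEE J. Sel. Areas Commun.* **13** (1995).
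12. Gupta, A. K. & Nagar, D. K. *Matrix Variate Distributions* (Chapman & Hall/CRC, 2000).
13. Bolthausen, E. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Commun. Math. Phys.* **325** (2014).
14. Bayati, M. & Montanari, A. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory* **57** (2011).
15. Bayati, M., Lelarge, M. & Montanari, A. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.* **25** (2015).
16. Montanari, A. & Tse, D. Analysis of belief propagation for non-linear problems: the example of CDMA. *Proc. IEEE Inf. Theory Workshop* (2006).
17. Deshpande, Y. & Montanari, A. Information-theoretically optimal sparse PCA. *Proc. IEEE Int. Symp. Inf. Theory* (2014).
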